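\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Vt}{\widetilde{V}}
\spnewtheorem{requirement}{Requirement}{\bfseries}{\itshape}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\renewenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\enspace}{\qed\par\medskip}

\begin{document}
\title{Guards and Holes, Not Corners: The Agent Budget of Relocating Deployments in Partially Observed Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Agent Budget of Relocating Deployments}
\institute{}
\maketitle

\begin{abstract}
In the Partially Observable Cooperative Guard Art Gallery Problem, a connected team must cover an unknown polygon without losing sight of any point it has seen. Known bounds on the team size grow linearly with the number of corners. We show that relocation removes this dependence. If a world has $h$ holes and can be covered by $k$ guards, a deterministic centralized algorithm covers it with $O(k^2(h+1)^5\log^6(2k))$ agents at any one time. The algorithm recognizes visible corners, and its computation time is not restricted. Without relocation, a deterministic algorithm may need linearly many agents in the number of corners when $k=1$ and $h=0$. With relocation, and with sight lines allowed to graze corners, it may need $\Omega(\sqrt h)$ agents when $k\le3$.
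\end{abstract}

\section{Introduction}

A mobile ad hoc network (MANET) sent into a mine or a damaged building has to serve the space while it is still discovering it. A user who has been reached should not be dropped, and the network must keep its link to the outside. Meriaux et al.~\cite{meriaux2025} model this task as the \emph{Partially Observable Cooperative Guard Art Gallery Problem} (POCGAGP). The algorithms that solve it are called \emph{World Coverage Algorithms} (WCA) in~\cite{meriaux2026}. They may add, move and withdraw agents, as long as the network stays connected and its field of view never shrinks. The number of agents that must be brought to the site is the largest number deployed at one time.

The known guarantees for this number are in terms of the $n$ corners and $h$ holes of the world. CADENCE uses at most $\frac n2+h-2$ agents in orthogonal worlds~\cite{meriaux2025,meriaux2026}, and the bounds for general polygons are also linear in $n$~\cite{obermeyer,augustine}. Such bounds say little about a world that has intricate walls and needs few guards. Selection rules~\cite{meriaux2026} and learned policies~\cite{benmansour} lower the peak in experiments, with no guarantee relative to the optimum. For a single robot that scans at discrete points, Ghosh et al.~\cite{ghosh} bound the number of scans through the number of reflex corners. Fekete and Schmidt~\cite{fekete}, who charge for both scans and travel, obtain in hole-free orthogonal polygons a competitive ratio that is logarithmic in the aspect ratio.

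We ask how many agents are needed in terms of the number $k$ of guards that would suffice if the map were known. It is not evident that any function of $k$ and $h$ is enough. An agent at a poor location sees points that must then remain covered. The agents sent to replace it see further points, and have to be replaced in their turn.

Our contributions are the following. First, we give an algorithm, RELIEF, that covers every polygonal world with $O(k^2(h+1)^5\log^6(2k))$ agents, without knowing $k$, $h$ or $n$ (Theorem~\ref{thm:main}). To our knowledge, this is the first guarantee that depends neither on the number of corners nor on the scale of the features. Second, the same theorem gives a finer bound in terms of a local guard number $\lambda$. When $\lambda$ is bounded, RELIEF is within a constant factor of the offline optimum, however many holes there are. Third, we show that deterministic algorithms can dispense with neither relocation nor a polynomial dependence on $h$ (Theorems~\ref{thm:static} and~\ref{thm:holes}). In the model of~\cite{meriaux2026}, the best deterministic budget for at most $k\ge3$ guards and at most $h$ holes is therefore $(k+h)^{\Theta(1)}$. The exponents in our upper and lower bounds do not match.

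Two standard tools are used. One is the funnel structure of shortest paths~\cite{guibas,pollack,hershberger}. The other is iterative reweighting~\cite{littlestone,clarkson,bronnimann}, which Efrat and Har-Peled~\cite{efrat} applied to guarding known polygons. What is new is their use to replace many agents by few when visibility between discovered points is itself unknown.

\section{Mathematical Background}

Logarithms are in base $2$, and $xy$ denotes the segment from $x$ to $y$.

\begin{definition}[World, Field of view, Guard number]\label{def:world}
A \textbf{world} $W$ is a closed simple polygon minus the interiors of $h\ge0$ pairwise disjoint simple polygons lying in its interior, the \textbf{holes}. A point $x$ \textbf{sees} $y$ if $xy\subseteq W$. The set of points seen by $x$ is $V(x)$, and the \textbf{field of view} of a finite set $S$ is $F(S)=\bigcup_{x\in S}V(x)$. The \textbf{visibility graph} $G(S)$ joins the points of $S$ that see each other. The \textbf{guard number} $k$ is the least size of a set $S$ with $F(S)=W$.
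\end{definition}

\begin{definition}[Cover, Geodesic]
Let $\Wt$ be the \textbf{universal cover} of $W$, so that $\Wt=W$ if $h=0$. Two points of $\Wt$ see each other if the lift of a segment joins them, and $\Vt(x)$ is the set of points of $\Wt$ seen by $x$. The \textbf{geodesic} $\pi(x,y)$ is the unique shortest path from $x$ to $y$ in $\Wt$.
\end{definition}

We describe a figure in $\Wt$ by its projection to the plane. The next lemma is standard for simple polygons~\cite{guibas,pollack}. It holds in $\Wt$ because each bounded part of $\Wt$ lies in a disc glued from finitely many triangles along a tree~\cite{hershberger}.

\begin{lemma}[Funnels]\label{lem:funnel}
The following hold in $\Wt$.
\begin{enumerate}
\item[(a)] Let $q$ see $x$ and $y$. If $x$ sees $y$, the triangle $xqy$ lies in $\Wt$. Otherwise this triangle is non-degenerate, $\pi(x,y)$ is a convex chain inside it, and $q$ sees the closed region $\Psi(q;x,y)$ between the chain and $qx\cup qy$. In both cases $q$ sees all of $\pi(x,y)$.
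\item[(b)] Let $\rho$ be a segment and $g$ a point. There are points $\alpha\le\alpha'\le\beta'\le\beta$ on $\rho$, and an \textbf{apex} $g'$ that lies on $\pi(y,g)$ for all $y\in\rho$, with these properties. If $y\notin[\alpha,\beta]$, then $\pi(y,g)$ follows $\rho$ until it reaches $[\alpha,\beta]$. If $\alpha<\beta$, then $\pi(\alpha,g')$ and $\pi(\beta,g')$ are inward convex chains which, with $[\alpha,\beta]$, bound a simple polygon in $\Wt$. The part of $[\alpha,\beta]$ seen by $g'$ is $[\alpha',\beta']$. For $y\in(\alpha,\alpha')$, the geodesic $\pi(y,g')$ goes straight to a tangent corner $r(y)\ne g'$ of $\pi(\alpha,g')$ and then follows that chain. The interval $(\beta',\beta)$ is symmetric.
\end{enumerate}
\end{lemma}

In particular, the part of a geodesic that a given point sees is connected.

\begin{definition}[Local guard number]\label{def:local}
The \textbf{local guard number} $\lambda$ is the least integer such that, for every $z\in\Wt$, some $\lambda$ points of $\Wt$ together see every point joined to $z$ by at most two segments.
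\end{definition}

\begin{proposition}\label{prop:local}
Every world satisfies $\lambda=O(k(h+1)^4)$, and $\lambda\le k$ if $h=0$.
\end{proposition}
\begin{proof}
The case $h=0$ is immediate. In general, fix $z$ and $k$ guards covering $W$. A path $zpq$ extends to a path $zpqg$ that ends at a guard, and the lift of $g$ reached in this way depends only on the homotopy class of the path. So it suffices to bound the number of these classes for each $g$.

Choose a point $o_i$ inside each hole. Two paths in $W$ are homotopic in $W$ exactly when they are homotopic in $\R^2\setminus\{o_1,\dots,o_h\}$. Consider the $3h$ nonzero polynomials in $(p,q)\in\R^4$, of degree at most two, that vanish when $o_i$ is collinear with $z,p$, with $p,q$, or with $q,g$. A small perturbation of $(p,q)$ makes all of them nonzero and preserves the class in the punctured plane. That class is constant on each component of the set where none of them vanishes. By Warren's theorem~\cite{warren}, there are $O((h+1)^4)$ such components.
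\end{proof}

\begin{lemma}[Reweighting]\label{lem:weights}
Let $Q\ge1$. Suppose that $d$ nondecreasing quantities, called accounts, start at $0$ and never exceed a total $\sigma$ that also starts at $0$. Suppose that in each of $T$ rounds, some account grows from $w$ to at least $2w+1$, while $\sigma$ grows to at most $(1+\frac1{2d})\sigma+Q$. Then $T\le4d\log(2dQ)$.
\end{lemma}
\begin{proof}
Each round multiplies $\sigma+2dQ$ by at most $1+\frac1{2d}$, and some account reaches $2^{T/d}-1$. Hence $2^{T/d}\le2dQ\,e^{T/(2d)}$. The claim follows from $\log(2/\sqrt e)>\frac14$.
\end{proof}

\section{The Partially Observable Cooperative Guard Art Gallery Problem (POCGAGP)}

We use the model of~\cite{meriaux2026}. The input is an unknown world $W$ with a deployment point $x_d\in W$. A state consists of a finite set $\A$ of agent positions, initially empty, and the discovered region $\F=F(\A\cup\{x_d\})$. In one \emph{step}, a central rule chooses the next set of positions $\A^+\subseteq\F$. Sensing takes place at these positions only. The rule has no access to the undiscovered part of $W$, and its computation is not charged. As CADENCE does for its valid corners, we assume the following.

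\begin{assumption}[Corner recognition]\label{asp:corner}
The rule knows which points of $\F$ are corners of $W$.
\end{assumption}

\begin{requirement}[Connectivity]\label{req:conn}
$G(\A\cup\{x_d\})$ is connected in every state.
\end{requirement}
\begin{requirement}[Monotone coverage]\label{req:cov}
No step removes a point from $\F$.
\end{requirement}
\begin{requirement}[Budgets]\label{req:budget}
Every state has $|\A|\le N_{\max}$, and $\F=W$ after at most $T_{\max}$ steps.
\end{requirement}

Every algorithm needs $N_{\max}\ge k-1$, even with a map. Adding agents inside $\F$ always respects Requirements~\ref{req:conn} and~\ref{req:cov}. The rule knows $V(a)$ for each agent $a$, since $V(a)=\{x:ax\subseteq\F\}$. However, it need not know whether two other points of $\F$ see each other, because the segment between them may leave $\F$.

We let the rule remember earlier states. Remark~\ref{rem:memory} explains how to do without memory, as in the template of~\cite{meriaux2026}.

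\section{World Coverage with RELIEF}

\subsection{The Algorithm}

RELIEF (RELocation by Iterated Explanation of the Field of view) alternates between visiting a new corner and trying to replace a large group of agents by a small one. The replacement is done by the following procedure.

\begin{proposition}\label{prop:relieve}
There are a constant $C\ge1$ and a deterministic procedure $\textsc{Relieve}(z,S,K)$ with the following properties. Its input is a point $z\in\F$, a set $S\subseteq\A\setminus\{z\}$ of $m\ge2$ agents seen by $z$, and an integer $1\le K\le m$. It runs for $O(\log^4m)$ steps and respects Requirements~\ref{req:conn} and~\ref{req:cov}. It first adds at most $3m^{6/5}+CK\log^6m$ agents. It then either aborts, or makes one more step that leaves at most $|\A|-m+2CK\log^6m$ agents, where $\A$ is the initial set. If $K\ge\lambda$, it does not abort.
\end{proposition}

\begin{algorithm}
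\caption{RELIEF}\label{alg:main}
\begin{algorithmic}[1]
\While{$\F\ne W$}
\State Put an agent on a corner in $\F$ not yet selected by this line; $s\gets|\A|$
\State Pick $z\in\F$ and $S\subseteq(\A\cap V(z))\setminus\{z\}$ maximizing $m=|S|$ subject to $m\le s^{5/6}$
\If{$m\ge2$ and $K:=\lfloor m/(4C\log^6m)\rfloor\ge1$}
\State $\textsc{Relieve}(z,S,K)$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp:corner}, RELIEF solves the POCGAGP in every world with $T_{\max}=O(n\log^4n)$ and
\[
N_{\max}=O\big(k\lambda\log^6(2\lambda)+\lambda^{5/4}\big)=O\big(k^2(h+1)^5\log^6(2k)\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $m_0=O(\lambda\log^6(2\lambda))$, at least $2$, such that $m\ge4C\lambda\log^6m$ for all $m\ge m_0$. Let $s_0=\max\{k(m_0+1),m_0^{6/5}\}$.

During an iteration there are at most $s+3s+s/4\le5s$ agents. Suppose that $s\ge s_0$. Then one of $k$ guards covering $W$ sees at least $m_0+1$ agents. This guard lies in $\F$, so line~3 finds $m\ge m_0$, and hence $K\ge\lambda$. By Proposition~\ref{prop:relieve}, the iteration ends with at most $s-m/2\le s-1$ agents. By induction, every iteration starts with at most $5s_0$ agents, so the peak is at most $5(5s_0+1)$. This gives the first bound on $N_{\max}$, and Proposition~\ref{prop:local} gives the second.

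If $\F\ne W$, take a shortest path from $x_d$ to a point outside $\F$, and consider its first vertex outside $\F$. The preceding vertex is not $x_d$, so it is a corner $r\in\F$ with $V(r)\not\subseteq\F$. By Requirement~\ref{req:cov}, $r$ has never been occupied. Thus line~2 can always be executed, and there are at most $n$ iterations. Each takes $O(\log^4n)$ steps, since $k,h\le n$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:relieve}. The points to be kept in view are seen by $\lambda$ unknown guards. We show that each guard accounts for them through only $O(\log m)$ rays from $z$, and that on each of these rays its effect is described by two paths in a known forest. Two nested reweighting loops then search the rays and the forest.

\subsection{Rays and Tickets}

Put an agent at $z$, fix a lift of $z$, and identify $V(z)$ with $\Vt(z)$. From now on visibility is meant in $\Wt$ unless we say otherwise.

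The \emph{rays} $\rho_0,\dots,\rho_{t-1}$ are the distinct maximal segments that start at $z$ and pass through a point of $S$, in counterclockwise order. Set
\[
b=3^5,\qquad L=\lceil\log_bm\rceil,\qquad c=2L+1.
\]
The \emph{level} of $\rho_i$ is the largest $j\le L$ such that $b^j$ divides $i$.

\begin{definition}[List, Companion, Old agent]
Let $p\ne z$ lie on a ray $\rho_i$ of level $\ell$. The \textbf{list} of $p$ contains $\rho_i$. For each $\ell<j\le L$, it also contains the rays, when they exist, whose indices are the nearest multiples of $b^j$ below and above $i$. Put $u(p,\rho_i)=p$. For any other listed ray $\rho$, the \textbf{companion} $u(p,\rho)$ is the point of $\rho$ farthest from $z$ that $p$ sees. The \textbf{old agents} are the points of $S$, their companions, the companions of those, and so on, with $z$ omitted.
\end{definition}

A list has at most $c$ rays and includes $\rho_0$. A point on a ray of level $\ell$ generates at most $3^{L-\ell}$ old agents, by downward induction and the identity $1+2\sum_{j=\ell+1}^L3^{L-j}=3^{L-\ell}$. So there are at most $3^Lm\le3m^{6/5}$ old agents. The procedure occupies all of these positions, in at most $L$ steps. The agent at $z$ and all agents added afterwards are called \emph{new}.

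\begin{definition}[Target, Open, Ticket]
A \textbf{target} is a pair $(p,q)$, where $p$ is an old agent and $q\in\Vt(p)$. It is \textbf{open} as long as no new agent sees the projection of $q$ in $W$. A \textbf{ticket} of the target is a point $y$, on a ray in the list of $p$, such that $q$ sees $y$ and $qy\subseteq\Vt(p)\cup\Vt(z)$.
\end{definition}

Our goal is to leave no target open. The rule can determine all tickets. Indeed, $\Vt(p)$ and $\Vt(z)$ are copies of the known sets $V(p)$ and $V(z)$. By Lemma~\ref{lem:funnel}(a), they are glued at exactly those points $x$ for which the triangle $pzx$ lies in $V(p)$.

\begin{lemma}\label{lem:ticket}
Let $(p,q)$ be a target, let $\rho$ be in the list of $p$, and let $u=u(p,\rho)$. If $q$ sees $u$, then $u$ is a ticket. Otherwise, every point of $\rho$ seen by $q$ is a ticket.
\end{lemma}
\begin{proof}
A point of $\rho$ seen by both $p$ and $q$ is a ticket by Lemma~\ref{lem:funnel}(a). This proves the first statement. For the second, let $y\in\rho$ be seen by $q$ and not by $p$. Both $q$ and $z$ see $p$ and $y$. Extend the first edge of $\pi(p,y)$. It runs in $\Psi(q;p,y)$ until it meets $qy$ at a point $x$, and in $\Psi(z;p,y)$ until it meets $zy$ at a point $x'$.

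If $x'$ comes no later than $x$, then $q$ sees $x'$. Since $p$ sees $x'$ and not $y$, the point $u$ lies between $x'$ and $y$. So $q$ sees $u$, which we excluded. Hence $x$ comes first, and $z$ sees $x$. Now $z$ sees all of $xy$ and $p$ sees all of $xq$, so $y$ is a ticket.
\end{proof}

For the analysis, fix a set $\Gamma$ of $\lambda$ points given by Definition~\ref{def:local} for $z$. For every target $(p,q)$, some point of $\Gamma$ sees $q$. For $x\ne z$, let $\theta(x)$ be the initial direction of $\pi(z,x)$. For $g\in\Gamma\setminus\{z\}$, put $\gamma(g)=i$ if $\theta(g)$ is the direction of $\rho_i$, and $\gamma(g)=i+\frac12$ if it lies strictly between $\rho_i$ and the next ray. Call $(g,\rho_i)$ a \emph{hidden pair} if $|i-\gamma(g)|<b^{j+1}$, where $j$ is the level of $\rho_i$. There are at most $2b(L+1)\lambda$ hidden pairs, and $(g,\rho_0)$ is always one of them.

\begin{lemma}\label{lem:common}
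Let $(p,q)$ be an open target, and let $g\in\Gamma$ see $q$. Then $\pi(p,g)$ meets a ray $\rho$ in the list of $p$ such that $(g,\rho)$ is a hidden pair.
\end{lemma}
\begin{proof}
The point $q$ sees all of $\pi(p,g)$ and does not see $z$. So $\pi(p,g)$ avoids $z$, and $\theta$ is continuous along it. The part of $\pi(p,g)$ seen by $z$ is an initial portion. On the remainder, $\theta$ points at one of finitely many corners and is therefore constant. Hence the initial portion sweeps from $\theta(p)$ to $\theta(g)$.

If it meets $\rho_0$, we are done. Otherwise, with $p\in\rho_i$, it meets every ray whose index is in the closed interval between $i$ and $\gamma(g)$. Among those of highest level $j$, take the one whose index is closest to $i$. That index is $i$ or a nearest multiple of $b^j$, so the ray is in the list of $p$. The interval contains no multiple of $b^{j+1}$, so its length is less than $b^{j+1}$ and the pair is hidden.
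\end{proof}

\subsection{Posts and Labels}

Fix a finite set of points on the rays that includes $z$ and is occupied by new agents. We call these points \emph{posts}. A \emph{gap} is a component of a ray minus the posts. If $(p,q)$ is open, the points of a ray seen by $q$ form an interval with no post, so they lie in a single gap.

Let $a$ be a post on $\rho$, and let $I$ be a segment starting at $y\in\rho$. Write $e(a,I)$ for the last point of $I$ seen by $a$. The rule can find it, as the last point $e$ of $I$ for which the triangle $aye$ lies in $V(a)$.

\begin{definition}[Node, Parent, Probe, Label]
Fix a ray $\rho$ with one of its two orientations. A \textbf{node} is a post $a$ of $\rho$ together with a direction. Let $I$ be the maximal segment leaving $a$ in that direction, and let $a^-$ be the post preceding $a$. The \textbf{probe} of the node is $e(a^-,I)$. Its \textbf{parent} is the node at $a^-$ directed at the probe.

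Let an open target $(p,q)$ have a ticket on $\rho$. Let $y_0$ be the one nearest to $z$, and let $a$ be the post preceding $y_0$. The node at $a$ directed at $e(a,y_0q)$ is a \textbf{label} of the target.

These objects are left undefined if there is no preceding post, or if the point $e$ lies on the line of $\rho$.
\end{definition}

The nodes of all oriented rays form a known forest of finite depth, and a target has at most $2c$ labels.

Consider a hidden pair $(g,\rho)$ with the notation of Lemma~\ref{lem:funnel}(b), and orient $\rho$ from $\alpha$ to $\beta$. Let $a_1<\dots<a_l$ be the posts in $(\alpha,\alpha')$, and let $\nu_i$ be the node at $a_i$ directed at $r(a_i)$. The tangent from $a_{i-1}$ crosses the segment $a_ir(a_i)$, and the corner $r(a_{i-1})$ hides from $a_{i-1}$ the part of the second tangent beyond this crossing. So the crossing is the probe of $\nu_i$, and $\nu_{i-1}$ is the parent of $\nu_i$. We call $\nu_1,\dots,\nu_l$ a \emph{hidden path}. The interval $(\beta',\beta)$, with the opposite orientation, gives a second hidden path.

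\begin{lemma}\label{lem:key}
Let $(p,q)$, $g$ and $\rho$ be as in Lemma~\ref{lem:common}, and let $y\in\pi(p,g)\cap\rho$. Suppose that the closure of the gap containing $y$ contains none of $\alpha,\alpha',\beta',\beta$. Then one of the following holds.
\begin{enumerate}
\item[(i)] The apex $g'$ sees $q$, and the segment $g'q$ projects into $\F$.
\item[(ii)] For one of the two hidden paths, the gap is $(a_i,a_{i+1})$, the node $\nu_i$ is a label of $(p,q)$, and $q$ sees the probe of $\nu_j$ for every $j\ge i+2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The point $q$ sees $\pi(p,g)$, which contains $\pi(y,g)$ and thus $g'$. It sees no post. We distinguish three cases according to the position of the gap.

\smallskip\noindent\textbf{Case 1:} \underline{The gap is outside $[\alpha,\beta]$.} Then $\pi(y,g)$ follows $\rho$ through a post, which $q$ would see. So this case does not occur.

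\smallskip\noindent\textbf{Case 2:} \underline{The gap is inside $(\alpha',\beta')$.} Its ends $a,a'$ are posts, and $g'$ sees $[a,a']$. We prove (i). Let $u=u(p,\rho)$. If $q$ sees $u$, then $u$ lies in the gap. The old agent $u$ then sees $g'$ and $q$, hence all of $g'q$. So assume that $q$ does not see $u$. In particular, $p\notin\rho$ and $y\ne u$.

Suppose that $p$ sees $y$. Then $y$ is interior to the sides $zu$ and $aa'$ of the triangles $pzu$ and $g'aa'$, both of which lie in $\Wt$. Near $y$, their union is a disc or a half-disc. So the geodesic $py\cup yg'$ does not bend at $y$. Thus $p$ sees $g'$, and it sees all of $g'q$.

Suppose now that $p$ does not see $y$. We claim that the gap meets $g'q$. This is clear if $y\in g'q$. Otherwise, $y$ is interior to the triangle $pqg'$ and lies on the last edge of the convex chain $\pi(p,g')$. The ray $\rho$ crosses the line of that edge at $y$. Follow $\rho$ from $y$ on the side away from the chain. It stays in $\Psi(q;p,g')$ until it meets $qp$ or $qg'$, and this happens before it reaches a post. If it met $qp$ at a point $x$, then $p$ would see $x$ and not $y$. The point $u$ would lie between $x$ and $y$ and be seen by $q$. So it meets $qg'$ at a point $y'$, as claimed.

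By Lemma~\ref{lem:ticket}, $y'$ is a ticket, so $qy'$ projects into $\F$. The post $a$ sees $y'$ and $g'$, hence all of $y'g'$. This proves (i).

\smallskip\noindent\textbf{Case 3:} \underline{The gap is inside $(\alpha,\alpha')$ or $(\beta',\beta)$.} By symmetry, let it be $(a_i,a_{i+1})\subset(\alpha,\alpha')$. We prove (ii). By Lemma~\ref{lem:ticket}, the target has a ticket on $\rho$. The ticket $y_0$ that defines its label lies in the same gap. Draw $\rho$ horizontally, with $\alpha$ on the left and $g'$ above, and put $\Psi=\Psi(q;y_0,g')$. The chain $\pi(y_0,g')$ starts upwards and turns left, and $\Psi$ lies on its right.

\smallskip\noindent\textbf{Claim 1.} \emph{The point $q$ is strictly above the line of $\rho$.}

Otherwise, the rightward direction at $y_0$ lies between $y_0r(y_0)$ and $y_0q$. The horizontal half-line from $y_0$ then stays in $\Psi$ until it meets $qg'$. No point of $[y_0,a_{i+1}]$ is seen by $g'$, so $a_{i+1}\in\Psi$ and $q$ sees a post. This is a contradiction.

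\smallskip\noindent\textbf{Claim 2.} \emph{The node $\nu_i$ is a label of $(p,q)$.}

The tangent from $a_i$ through $r(a_i)$ crosses $y_0r(y_0)$ at a point $x_0$. It then stays in $\Psi$ until it meets $y_0q$ or $qg'$ at a point $x$, possibly equal to $x_0$. Suppose that $x\in qg'$. By Claim~1, $a_iy_0qx$ is a convex quadrilateral, possibly a triangle. It consists of the triangle $a_iy_0x_0$ and a part of $\Psi$, so it lies in $\Wt$. Then $q$ sees the post $a_i$, a contradiction. Hence $x\in y_0q$. The corner $r(a_i)$ hides from $a_i$ the part of $y_0q$ beyond $x$. So $x=e(a_i,y_0q)$, which proves the claim.

\smallskip\noindent\textbf{Claim 3.} \emph{For $j\ge i+2$, the point $q$ sees the probe of $\nu_j$.}

Since $y_0<a_{j-1}<a_j<\alpha'$, the tangents from $a_{j-1}$ and $a_j$ both support the convex chain $\pi(y_0,g')$. Their directions lie between those of its first and last edges. They therefore cross in the region between the chain and the extensions of these two edges, and this region is contained in $\Psi$.
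\end{proof}

\subsection{The Procedure \textsc{Relieve}}

Set
\[
N=2b(L+1)K,\qquad M=\lceil6m^{6/5}\rceil N,\qquad T=\lceil C_0\log^2m\rceil,\qquad B=24cNT.
\]
Since $K\le m$ and $c=O(\log m)$, we can choose the absolute constant $C_0$ so that
\begin{equation}\label{eq:T}
T>8c\log(4cNB)\qquad\text{and}\qquad T>4c\log(2cMT).
\end{equation}

The procedure keeps finitely supported weights on the points of the rays, with total $\sigma$, and on the nodes, with total $\sigma'$. It uses two selection rules.

\smallskip\noindent\textbf{Selecting posts.} Start with the post $z$ and walk along each ray. Place a post as soon as the weight passed since the previous post exceeds $\sigma/B$. This gives at most $B$ posts besides $z$, and every gap weighs at most $\sigma/B$.

\smallskip\noindent\textbf{Selecting nodes.} Repeatedly select a deepest node whose remaining subtree weighs more than $\sigma'/(8cN)$, and set that subtree aside. At most $8cN$ nodes are selected. A chain of successive parents with no selected node weighs at most $\sigma'/(8cN)$. Indeed, it is either set aside all at once within the subtree of one child of a selected node, or never set aside.

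\begin{definition}[Explanation]
An \textbf{explanation} consists of a set $X$ of at most $N$ points of $\F$, at most $12N$ \textbf{declared} gaps, a set $Y$ of at most $M$ points on the rays, and a set $D$ of at most $NB$ nodes of total weight at most $\sigma'/(4c)$. Every open target $(p,q)$ must satisfy one of the following.
\begin{enumerate}
\item[(E1)] A segment contained in $\F$ joins the projection of $q$ to a point of $X$.
\item[(E2)] It has a ticket that belongs to $Y$ and lies in a declared gap.
\item[(E3)] It has a label in $D$.
\end{enumerate}
\end{definition}

This definition refers only to what has been observed. The procedure (Algorithm~\ref{alg:relieve}) may pick any explanation, whether or not it has anything to do with $\Gamma$.

\begin{algorithm}
\caption{$\textsc{Relieve}(z,S,K)$}\label{alg:relieve}
\begin{algorithmic}[1]
\State Occupy $z$ and all old agent positions; give all points weight $0$
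\For{$T$ outer rounds}
\State Select a new set of posts and occupy it; give all nodes weight $0$
\For{$T$ inner rounds}
\State Select nodes and occupy their probes, where defined
\State Pick an explanation; \textbf{abort} if there is none
\State Occupy $X$; replace the weight $w$ of each node of $D$ by $2w+1$
\EndFor
\State Double the weight of each point lying in a gap declared in this outer round
\State Add $1$ to the weight of each point lying in a set $Y$ of this outer round
\EndFor
\State In one step, withdraw the old agents that are not also new, and reconnect
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exists}
If $K\ge\lambda$, an explanation exists in every inner round.
\end{lemma}
\begin{proof}
There are at most $N$ hidden pairs. For each hidden pair $(g,\rho)$, do the following.
\begin{enumerate}
\item Put the projection of $g'$ in $X$ if it lies in $\F$.
\item For each old agent $p$ that lists $\rho$, put $u(p,\rho)$ in $Y$. Also put in $Y$ the first point of $\pi(p,g)$ on $\rho$, if there is one.
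\item Declare the at most eight gaps of $\rho$ whose closure contains one of $\alpha,\alpha',\beta',\beta$.
\item For each of the two hidden paths, let $j$ be the largest index of a node selected in this round, with $j=0$ if there is none. Declare the gaps $(a_{j-1},a_j)$ and $(a_j,a_{j+1})$, when they exist. Put the nodes $\nu_i$ with $i>j$ in $D$.
\end{enumerate}
The size bounds hold. The set $D$ consists of at most $2N$ chains with no selected node, so it weighs at most $\sigma'/(4c)$.

Let $(p,q)$ be open. Take $g$ and $\rho$ from Lemma~\ref{lem:common}, and let $y$ be the first point of $\pi(p,g)$ on $\rho$. By Lemma~\ref{lem:ticket}, $y$ or $u(p,\rho)$ is a ticket, and this ticket lies in the gap of $y$. If that gap is declared, (E2) holds. Otherwise Lemma~\ref{lem:key} applies. Its outcome (i) gives (E1). In outcome (ii), we cannot have $i\le j-2$, since the probe of $\nu_j$ is occupied and the target is open. We cannot have $i\in\{j-1,j\}$, since the gap is not declared. So $i>j$, and (E3) holds.
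\end{proof}

\begin{lemma}\label{lem:closed}
If the procedure reaches its last line, no target is open.
\end{lemma}
\begin{proof}
Suppose that $(p,q)$ remains open. It never satisfies (E1), because $X$ is occupied at once.

Fix an outer round, during which the labels do not change. Each inner round raises $\sigma'$ to at most $(1+\frac1{4c})\sigma'+NB$. If (E3) held in all $T$ inner rounds, we could apply Lemma~\ref{lem:weights} with the weights of the at most $2c$ labels as accounts, contradicting~\eqref{eq:T}. So (E2) holds at least once in every outer round.

Now take one account for each ray in the list of $p$, namely the total weight of the tickets on that ray. The tickets do not change during the procedure, and in each outer round those on one ray lie in one gap. By (E2), each outer round therefore raises some account from $w$ to at least $2w+1$. The gaps declared in that round weigh at most $12NT\sigma/B=\sigma/(2c)$, so $\sigma$ grows to at most $(1+\frac1{2c})\sigma+MT$. Lemma~\ref{lem:weights} again contradicts~\eqref{eq:T}.
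\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relieve}]
Before its last line, the procedure only adds agents inside $\F$, during $O(T^2)=O(\log^4m)$ steps. There are at most $3m^{6/5}$ old agents. For a suitable constant $C$, the number of new agents is at most
\[
1+T\big(B+T(8cN+N)\big)\le CK\log^6m.
\]
By Lemma~\ref{lem:exists}, the procedure does not abort if $K\ge\lambda$. If it does not abort, Lemma~\ref{lem:closed} shows that the new agents see everything the old agents see. So the withdrawal leaves $\F$ unchanged.

It remains to reconnect the network. Suppose that the withdrawal splits the visibility graph. Each component has a member that was seen by a withdrawn agent, and this member is also seen by a new agent. So each component contains a new agent, and there are at most $CK\log^6m$ components. Their fields of view are closed sets whose union is the connected set $\F$, so their intersection graph is connected. For each edge of a spanning tree of that graph, put an agent in the corresponding intersection, in the same step as the withdrawal. This restores connectivity and leaves at most $|\A|-m+2CK\log^6m$ agents.
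\end{proof}

\begin{remark}\label{rem:memory}
The rule can formally be made a function of the current state and its visible corners. Fix an injection from finite histories of agent positions into $[1,2)$. In each step, add one agent in $V(x_d)$ at distance $2^{-j}\xi$ from $x_d$, where $\xi$ encodes the history. Take $j$ large enough that this is the agent of $\A^+\setminus\{x_d\}$ nearest to $x_d$. The history can then be read from the state. These $O(T^2)$ further agents per iteration only change the constants.
\end{remark}

\section{Lower Bounds}

We now show that relocation and the dependence on $h$ are both needed. The two results hold for deterministic rules with memory and with Assumption~\ref{asp:corner}. The first is a simple nesting argument, in the spirit of the lower bounds in~\cite{fekete}. It applies to every deterministic member of CADENCE as defined in Algorithm~1 of~\cite{meriaux2026}.

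\begin{theorem}\label{thm:static}
Consider a deterministic algorithm that never moves or withdraws an agent. For every $j\ge1$, there is an orthogonal world with $k=1$, $h=0$ and $n=4j+4$ that it does not cover with fewer than $j$ agents.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:static}]
Start with a rectangle centered at $x_d$, and let $E$ be its floor. Process $x_d$ and then the agent positions, one at a time, keeping $E$ unseen by all processed positions. For a position $y$, choose a closed subinterval of the interior of $E$ that avoids the abscissa of $y$. Attach below it a rectangular shaft, deep enough that $y$ does not see its floor, and let this floor be the new $E$. This adds four corners and changes no earlier observation.

Stop after $j$ shafts, digging any remaining ones arbitrarily if the algorithm adds no more agents. Then $x_d$ and the first $j-1$ agents do not see $E$. A point of the initial rectangle vertically above $E$ sees the whole world.
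\end{proof}

RELIEF covers these worlds with $O(1)$ agents. With holes, no deterministic algorithm has a budget that depends on $k$ alone.

\begin{theorem}\label{thm:holes}
With visibility as in Definition~\ref{def:world}, a deterministic algorithm that solves the POCGAGP in all orthogonal worlds with $k\le3$ and at most $h$ holes needs $N_{\max}=\Omega(\sqrt h)$.
\end{theorem}

The proof uses sight lines that graze two holes. These are allowed by Definition~\ref{def:world}, which is the convention of~\cite{meriaux2026}. We make no claim for conventions that forbid them. The following lemma will keep the guard number small.

\begin{lemma}\label{lem:three}
Let $O$ be a finite subset of the unit disc. Let $\mathcal U$ be a nonempty open set of triples of points of $R=[-10,10]^2$, each spanning a triangle with the unit disc in its interior. There are $\varepsilon>0$ and a nonempty open set $\mathcal U'\subseteq\mathcal U$ with the following property. Place one open convex obstacle inside the $\varepsilon$-neighborhood of each point of $O$, and take any triple of guards in $\mathcal U'$. Then every point of $R$ outside the obstacles has an unobstructed segment to a guard, and no segment from a guard to an obstacle meets another obstacle.
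\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:three}]
Choose $(g_1,g_2,g_3)\in\mathcal U$ so that no $g_i$ is collinear with two points of $O$, and no three lines $g_io_i$ with $o_i\in O$ meet outside $O$. This only requires each $g_i$ in turn to avoid finitely many lines. The second property then holds for nearby triples and small $\varepsilon$.

Suppose that the first fails at points $x_\varepsilon$, for $\varepsilon\to0$ and triples converging to the chosen one. Along a subsequence, $x_\varepsilon$ converges and the $i$th guard is blocked by the obstacle of a fixed point $o_i$. The limit lies on the three lines $g_io_i$. So it belongs to $O$, and it equals $o_1$, $o_2$ and $o_3$. Thus a single convex obstacle blocks all three guards from a point inside their triangle. That point is in the convex hull of three points of the obstacle, hence in the obstacle, a contradiction.
\end{proof}

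\begin{proof}[Proof of Theorem~\ref{thm:holes}]
Suppose that an algorithm succeeds with $s$ agents in all orthogonal worlds with $k\le3$ and at most $H=(4s+3)(12s+15)$ holes. We derive a contradiction.

Start with the world $R$ and $x_d=(5,5)$. We process $x_d$ and then, one at a time, the positions chosen in each step, before revealing what they see. Let $\F$ denote the union of the views of the processed positions. We insert small axis-parallel square holes that are disjoint from $\F$, so earlier observations never change. We also keep a family of \emph{tags}. A tag $(\Delta,\ell)$ is an open disc $\Delta\subset W$ with a line $\ell$ through its center. The invariants are as follows.
\begin{enumerate}
\item[(I1)] Every tag satisfies $\Delta\cap\F=\Delta\cap\ell$.
\item[(I2)] The lines are distinct, no point lies on more than three of them, and a point on three of them has been processed.
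\item[(I3)] There is a set $\mathcal U$ as in Lemma~\ref{lem:three} whose triples have two properties. All three guards see every disc entirely. Every other point of $W$ sees one of them along a segment that avoids the discs.
\end{enumerate}
In particular, (I3) gives $k\le3$. Before $x_d$ is processed there is a single disc, with no line, obtained from Lemma~\ref{lem:three} with $O=\{(0,0)\}$.

Each update replaces the discs by arbitrarily small holes and discs, placed at distinct points inside the previous discs. Such an update preserves (I3). A point outside the previous discs keeps its segment. A point inside them is not affected by the previous holes, so Lemma~\ref{lem:three} applies to it.

Call a position $y$ \emph{fresh} if it sees a nonempty open subset of some disc. The point $x_d$ is fresh.

\smallskip\noindent\textbf{Case 1:} \underline{$y$ is not fresh.} The set $V(y)$ is a finite union of triangles and segments, so it meets each disc within finitely many lines. Replace each $\Delta$ by a smaller disc, centered on $\ell$, that avoids those of the lines that differ from $\ell$. No hole is added.

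\smallskip\noindent\textbf{Case 2:} \underline{$y$ is fresh.} Choose a nonempty open set $U$, inside a disc, that is seen by $y$ and avoids $\F\cup\{y\}$. By (I1), $y$ has not been processed before. By (I2), it lies on at most two lines. Discard their tags.

For each remaining tag, put a small hole in $\Delta\setminus\ell$, centered on the segment from $y$ to the center of $\Delta$. Shrink $\Delta$ about its center until this hole hides it from $y$.

Next, choose three lines through $y$ that meet $U$. Choose them to avoid the crossings of the remaining lines and the centers of the holes and discs just considered. On each of the three lines, pick points $o,o',o''\in U$ in order of increasing distance from $y$, all on the same side of $y$. Put a small hole touching the line from the left at $o$, and another touching it from the right at $o'$. In a small enough disc about $o''$, the position $y$ sees exactly the points of the line. This disc and this line form a new tag. Invariants (I1) and (I2) are preserved.

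\smallskip
Each fresh position increases the number of tags by at least one and at most three. By Requirement~\ref{req:cov}, at the end of a step the center of each disc is seen by $x_d$ or by a current agent. By (I1), that observer lies on the line of the tag. By (I2), there are then at most $3(s+1)$ tags, and hence at most $3(s+1)$ fresh positions so far.

The next step brings at most $s$ positions. After it, there have been at most $4s+3$ fresh positions, each adding at most $3(4s+3)+6$ holes. So the world still has at most $H$ holes, the algorithm must obey the requirements in it, and the argument continues by induction.

Thus only finitely many positions are fresh, and the world eventually stops changing. The run we have constructed is the run of the algorithm in this final world. By (I1), it never covers that world, a contradiction.
\end{proof}

A comb with guard number $k$ needs at least $k-1$ agents. Together with Theorems~\ref{thm:main} and~\ref{thm:holes}, this gives the following.

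\begin{corollary}
For $k\ge3$, let $N^*(k,h)$ be the least agent budget with which a deterministic algorithm, under Definition~\ref{def:world} and Assumption~\ref{asp:corner}, solves the POCGAGP in all worlds with guard number at most $k$ and at most $h$ holes. Then
\[
\Omega\big(k+\sqrt h\big)\le N^*(k,h)\le O\big(k^2(h+1)^5\log^6k\big).
\]
\end{corollary}

\section{Conclusion}

When agents may relocate, the number needed by a deterministic algorithm to cover an unknown world is determined, up to a polynomial, by the guard number and the number of holes. Further corners affect only our bound on the number of steps. RELIEF establishes what the information constraints permit. Its constants are large, and we do not give an efficient way to find explanations. It remains open whether a budget nearly linear in $k$ suffices in worlds without holes, what the right exponent of $h$ is, and whether randomization can lower it.

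\end{document}
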